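# The Bandwidth of Privacy-Preserving Stream Aggregation over Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the stream aggregation model of Chan, Shi and Song, a dealer distributes keys, and each of $n$ users then sends one message per round to an untrusted aggregator. If each user holds one of $d$ items and the aggregator wants all $d$ counts, their fault-tolerant protocol costs $O(d\log n)$ ciphertexts per user. We ask how far this can be lowered.

Let $\epsilon$ be constant and $\delta\le 1/16$. We prove that a statistically $(\epsilon,\delta)$-differentially private protocol with root mean squared error $\alpha$ per count needs $\Omega(\min\{d,n/\alpha^2\})-O(1)$ bits per user, if each user is compromised with constant probability. The keys and the decoder may be arbitrary. With no compromise, $\Omega(\min\{d,\sqrt n/\alpha\})-O(1)$ bits are still needed. A fault-tolerant protocol matches the first bound when $d\le n/\log(2/\delta)$ and $\alpha$ exceeds a constant. In contrast, for $d$ polynomial in the security parameter, one-way functions give a computationally private, fault-tolerant protocol with messages logarithmic in $d$, whose error is constant when nobody fails. Both protocols fix the number of rounds at setup.

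## 1 Introduction

Much of the data collected from personal devices is categorical. A ratings agency wants to know how many households watch each channel, and a browser vendor wants to know how many users visit each site. The individual answers are sensitive, and the number of possible answers is large.

Chan, Shi and Song [1], building on [2, 3], gave a protocol suited to such devices. After a trusted setup, each user sends one message per round and never receives anything. Their *Binary Protocol* estimates a sum of bits with polylogarithmic error, withstands compromised users, and degrades gracefully when users fail. They list hot item identification among its applications. To count $d$ items, however, the direct approach runs $d$ copies of the protocol. A user whose data fits in $\log d$ bits then uploads $O(d\log n)$ ciphertexts.

It is not evident that this is necessary. One bit per user suffices if we accept error about $\sqrt n$ [4]. With a trusted shuffler, error and communication can both be polylogarithmic [5]. Can a trusted dealer, who may hand out any correlated keys, also make the messages short and the counts accurate?

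**Summary of contributions.** The answer depends on whether privacy is statistical or computational.

Our main result (Theorem 1) is a lower bound for every statistically private protocol with one-way communication. For constant $\epsilon$, $\delta\le1/16$ and a constant rate of compromise, error $\alpha$ requires $\Omega(\min\{d,n/\alpha^2\})-O(1)$ bits per user. Thus, for $d=n$ and the accuracy of the Binary Protocol, the average user must send nearly as many bits as the entire data set contains. A weaker polynomial bound holds without compromise. Neither bound requires the protocol to tolerate failures.

We complement this with two fault-tolerant protocols, for a number of rounds fixed at setup. The *Sketch Protocol* shows that the main bound is tight up to a constant factor in the range given in Corollary 1. The *Punctured Protocol* uses one-way functions to make the dependence on $d$ logarithmic. Given a dealer, small error is therefore possible without computational assumptions, but small error with short messages requires computational privacy.

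| Scheme | Communication per user | Error per count | Privacy |
|---|---|---|---|
| Local [4] | $O(1)$ bits | $O(\sqrt n)$ | DP |
| Binary [1], one copy per item | $O(d\log n)$ ciphertexts | $\tilde O((\log n)^{3/2}\sqrt{\kappa+1})$ | CDP |
| **This paper:** | | | |
| Lower bound | $\Omega(\min\{d,n/\alpha^2\})-O(1)$ bits | $\alpha$, at $\kappa=0$ | DP |
| Sketch, $1\le w\le d$ | $O(w)$ bits | $O(\sqrt{n/w+\kappa})$ | DP |
| Punctured | $O(\lambda\log(d\log n))$ bits | $O(\sqrt{1+\kappa\log n})$ | CDP |

**Table 1.** Counting $d\le n$ items with $\kappa$ failed users. The parameter $\epsilon$ and the compromise rate are positive constants, and dependence on $\delta$ is hidden. DP and CDP denote statistical and computational differential privacy, and $\lambda$ is the security parameter.

**Techniques.** We construct a reversible random walk on the possible messages of one user. Each step reinterprets the current message as an encoding of some item, and replaces that item with a random one. Privacy prevents the steps from undoing one another. Reversibility prevents the decoding errors from accumulating quickly. The first and last messages of the walk then identify many random items, so they must be long.

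### 1.1 Related Work

The closest lower bounds concern secure aggregation. Chen, Özgür, Cormode and Bharadwaj [6] show that exact frequency estimation costs $\Theta(n\log d)$ bits per user for $n\ll d$, and also treat private approximate versions. Chen *et al.* [7] study mean estimation. These bounds require that the server learn nothing beyond an aggregate. A differentially private protocol need not have this property, and the Binary Protocol does not. Our bound assumes only differential privacy.

Vithana *et al.* [8] use correlated noise to tolerate dropouts in one round, and prove a converse for additive Gaussian mechanisms with linear decoders. Pathegama *et al.* [9] show that correlated local noise can approach the optimal central cost for sums. These results concern error rather than bandwidth. Our protocols use the same idea of noise that nearly cancels. Separations between statistical and computational privacy in terms of utility appear in [10, 11].

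Several tools are borrowed. Evaluating a decoder on other messages of compromised users is the residual function attack [12]. Lemma 2 uses the forward-backward martingale decomposition of Lyons and Zheng [13], as applied in [14] to Ball's notion of Markov type [15]. The Sketch Protocol uses CountSketch [16]. The message in the Punctured Protocol is the programmable distributed point function of Boyle *et al.* [17]. We add a noisy correction term and analyze its differential privacy and its behavior under failures.

## 2 Problem Definition and Assumptions

User $i$ holds an item $x_i\in[d]$, where $d\ge2$. Let $\mathbf e_u$ denote the $u$th unit vector. If $S$ is the set of functioning users, the aggregator wants to estimate $\sum_{i\in S}\mathbf e_{x_i}$. We write $\kappa=n-|S|$. The inputs and $S$ are chosen independently of the protocol's randomness. Logarithms and entropies are in base 2.

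**Communication model.** A dealer samples a capability $\mathsf{cap}$ for the aggregator and keys $\mathsf{sk}_1,\dots,\mathsf{sk}_n$ from an arbitrary discrete joint distribution. We include each party's coins in its key. Thus $\mathsf{sk}_i$ determines a table $m_i(\cdot)$ of $d$ messages, and user $i$ sends $m_i(x_i)$. The aggregator applies a function determined by $\mathsf{cap}$ to the messages it receives.

Each user's messages belong to a fixed prefix-free set. The *bandwidth* $b$ is the expected message length, averaged over users and maximized over inputs.

**Error.** A protocol has *error $\alpha$ under $\kappa$ failures* if, for every input and every set of $\kappa$ failed users, each coordinate of the estimate has mean squared error at most $\alpha^2$. An error bound $a$ that holds with probability $1-n^{-2}$ gives $\alpha^2\le a^2+1$, after clipping the estimates to $[0,n]$.

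**Periodic aggregation.** Our lower bound is stated for one round. It applies to any round of a stream: fix the earlier inputs, and absorb the parties' states into their keys. Our protocols run for $T$ rounds, with $T$ known at setup. Neighboring streams differ in one user's item in one round.

### 2.1 Assumptions and Privacy Definitions

We use the semi-honest compromise model of [1]. Each user remains uncompromised independently with probability $\gamma$. The adversary's *view* consists of $\mathsf{cap}$, all $n$ messages, the set of compromised users, and their keys.

**Definition 1.** *A protocol is statistically $(\epsilon,\delta)$-private if, for every user $i$, all inputs $\mathbf x,\mathbf x'$ differing only at $i$, and every event $E$,*
$$\Pr[\mathrm{view}(\mathbf x)\in E]\le e^\epsilon\Pr[\mathrm{view}(\mathbf x')\in E]+\delta,$$
*where both probabilities are conditioned on $i$ being uncompromised. It is computationally $(\epsilon,\delta)$-private if this holds for all tests of size polynomial in $\lambda$, up to an additional negligible term.*

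## 3 Preliminaries

### 3.1 Tool: Privacy Rules Out Short Lists

The lower bound uses only the following consequence of privacy.

**Fact 1.** *Run a statistically $(\epsilon,\delta)$-private protocol on a uniform $X\in[D]^n$, where $D\le d$, with user $i$ uncompromised. Let $L\subseteq[D]$ be a list of size at most $D/\rho$, computed from the view, the other users' inputs and independent coins. Then $\Pr[X_i\in L]\le e^\epsilon/\rho+\delta$.*

*Proof.* For each $u$, privacy gives $\Pr[u\in L\mid X_i=u]\le e^\epsilon\Pr[u\in L\mid X_i=1]+\delta$. Average over $u$. ∎

### 3.2 Tool: Orthogonal Decomposition

Every $\phi:[D]^n\to\mathbb R^D$ has an Efron–Stein decomposition $\phi=\sum_{Q\subseteq[n]}\phi_Q$ [18, Section 8.3]. The component $\phi_Q$ depends only on the coordinates in $Q$, and averages to zero over any one of them. Write $\|\phi\|_2^2=\mathbb E\|\phi(X)\|^2$ for uniform $X$. Then $\|\phi\|_2^2=\sum_Q\|\phi_Q\|_2^2$.

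**Fact 2.** *Let $Y$ be uniform in $[D]^n$, and obtain $Y'$ by resampling the coordinates in a fixed set $J$. Then $\mathbb E\langle\phi_Q(Y),\phi_{Q'}(Y')\rangle$ equals $\|\phi_Q\|_2^2$ if $Q=Q'$ and $Q\cap J=\emptyset$, and is zero otherwise.*

Indeed, in every other case some independent variable occurs in exactly one factor, and averaging over it gives zero.

### 3.3 Tool: Noise Distributions

The distribution $\mathsf{Geom}(e^t)$ gives the integer $z$ probability proportional to $e^{-t|z|}$. Its variance is at most $2/t^2$. Adding it to each coordinate of an integer vector of $\ell_1$-sensitivity $\Delta$ is $(t\Delta,0)$-private.

For $\epsilon<1$ and $\ell_2$-sensitivity $\Delta$, Gaussian noise of variance $O(\Delta^2\log(2/\delta)/\epsilon^2)$ per coordinate is $(\epsilon,\delta)$-private [19, Theorem A.1]. For integer vectors we may round this noise, since rounding is post-processing.

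## 4 Lower Bound: Statistical Privacy Needs Long Messages

### 4.1 Intuition

Suppose first that the aggregator has a function $g$ that decodes one user's message exactly, up to a secret offset:
$$g(m(u))-g(m(v))=\mathbf e_u-\mathbf e_v.$$
By privacy, an observed message could encode almost any item $v$, under a suitable key. Under that key, another message encodes any item $u$ we choose. Moving to it changes $g$ by $\mathbf e_u-\mathbf e_v$. The new message again has many explanations, so we can repeat the move with a different key. After $k$ moves, the total change in $g$ reveals about $k$ chosen items. This change is determined by two messages, which must therefore contain $\Omega(k)$ bits.

**The challenge.** A real decoder acts on all messages together and may be nonlinear. Its error can be much larger than the effect of one user. Section 4.2 extracts an approximate $g$ by averaging over other users' messages.

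The remaining error still accumulates along the walk. The signal after $k$ moves has norm about $\sqrt k$, whereas the triangle inequality only bounds the error by a multiple of $k$. Section 4.3 chooses the moves so that the error also grows as $\sqrt k$.

### 4.2 Isolating One User

Fix a protocol with error $\alpha$ under no failures, an integer $1\le D\le d$, and $\beta\in(0,1]$. Let $f$ be the first $D$ coordinates of the aggregator's estimate when all users respond.

Draw $X,X'$ independently and uniformly from $[D]^n$. Let $C$ contain each user independently with probability $\beta$. Define the side information
$$W_i=\Big(\mathsf{cap},\ C\setminus\{i\},\ (m_j(X_j))_{j\ne i},\ (m_j(X'_j))_{j\in C\setminus\{i\}}\Big).$$
For $J\subseteq C\setminus\{i\}$, let $X^J$ agree with $X'$ on $J$ and with $X$ elsewhere. For a message $a$, let $g_i(a)$ be the average, over all such $J$, of $f$ evaluated with $a$ in position $i$ and $m_j(X^J_j)$ in each position $j\neq i$. The function $g_i$ is determined by $W_i$.

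**Lemma 1 (Isolation).** *Let $U,V$ be fresh independent uniform elements of $[D]$. Then*
$$\frac1n\sum_{i=1}^n\mathbb E\big\|g_i(m_i(U))-g_i(m_i(V))-(\mathbf e_U-\mathbf e_V)\big\|^2\le\frac{4D\alpha^2}{\beta n}.$$

*Proof.* Fix the dealer's output, and let
$$\phi(\mathbf x)=f(m_1(x_1),\dots,m_n(x_n))-\sum_j\mathbf e_{x_j}.$$
Write $Y^{i\to u}$ for $Y$ with coordinate $i$ set to $u$. The vector in the $i$th term of the lemma is the average over $J$ of
$$\phi\big((X^J)^{i\to U}\big)-\phi\big((X^J)^{i\to V}\big).$$
Components $\phi_Q$ with $i\notin Q$ cancel in this difference.

Expand the squared norm using two subsets $J,J'$, independent given $C$. The vectors $X^J$ and $X^{J'}$ coincide outside $J\triangle J'$ and are independent on it. Over the choice of $C,J,J'$, each $j\ne i$ belongs to $J\triangle J'$ independently with probability $\beta/2$. By Fact 2, the $i$th term equals
$$2\sum_{Q\ni i}(1-\beta/2)^{|Q|-1}\|\phi_Q\|_2^2 .$$
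For every integer $q\ge1$,
$$q(1-\beta/2)^{q-1}\le\sum_{j=0}^{q-1}(1-\beta/2)^j\le 2/\beta.$$
The sum over $i$ is therefore at most $(4/\beta)\|\phi\|_2^2$. Finally, the expectation of $\|\phi\|_2^2$ over the dealer's output is at most $D\alpha^2$. ∎

### 4.3 A Reversible Walk on Messages

We now consider one user in the abstract. Let $m(\cdot)$ be a random table of $D$ messages, jointly distributed with side information $W$. Let $g$ map messages to $\mathbb R^D$ and be determined by $W$. Let $U,V$ be uniform in $[D]$, independent of each other and of $(W,m)$.

The *distortion* is
$$s=\mathbb E\big\|g(m(U))-g(m(V))-(\mathbf e_U-\mathbf e_V)\big\|^2.$$
For $\rho\ge16$, the likely explanations of a message $a$ form the list
$$L(W,a)=\{u:\Pr[U=u\mid W,\ m(U)=a]>\rho/D\}.$$
It has at most $D/\rho$ elements. The *exposure* is $p=\Pr[U\in L(W,m(U))]$.

**The walk.** Sample $W$. Let $\mathcal D$ be the conditional law of $(m(V),V,U,m(U))$ given $W$. Draw $M_0$ from the first marginal of $\mathcal D$. For $t=1,\dots,k$, use fresh randomness to draw $(V_t,U_t,M_t)$ from $\mathcal D$, conditioned on its first entry being $M_{t-1}$.

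**Observation 1.** *Conditioned on $W$, the following hold.*

1. *Each $(M_{t-1},V_t,U_t,M_t)$ has law $\mathcal D$, which is invariant under reversing the four entries.*
2. *The item $U_t$ is uniform and independent of $M_0$, the earlier steps and $V_t$.*
3. *Given $M_t$, the steps after time $t$ are independent of the walk up to time $t$.*

Exchanging $U$ and $V$ shows the invariance. In particular, the first and last marginals agree, so the first claim follows by induction. The second holds because $U$ is independent of $(W,m(V),V)$. The third holds by construction.

Define the errors
$$\xi_t=g(M_t)-g(M_{t-1})-(\mathbf e_{U_t}-\mathbf e_{V_t}),\qquad \Xi=\sum_{t=1}^k\xi_t.$$

**Lemma 2 (Slow Growth of Error).** *If $s$ is finite, then $\mathbb E\|\Xi\|^2\le(k+1)s$.*

*Proof.* Let $\mu(a)=\mathbb E[\xi_t\mid W,M_{t-1}=a]$, which does not depend on $t$. Reversing a step preserves its law and negates its error. Hence $\mathbb E[\xi_t\mid W,M_t=a]=-\mu(a)$. Set
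$$F=\sum_{t=1}^k\big(\xi_t-\mu(M_{t-1})\big),\qquad G=\sum_{t=1}^k\big(\xi_t+\mu(M_t)\big),\qquad \nu=\mathbb E\|\mu(M_0)\|^2.$$

By Observation 1, the $t$th term of $F$ has mean zero given $W$ and the walk up to $M_{t-1}$. The $t$th term of $G$ has mean zero given $W$ and the walk from $M_t$ onward. Thus the terms within each sum are orthogonal. Each has second moment $s-\nu$, so
$$\mathbb E\|F\|^2=\mathbb E\|G\|^2=k(s-\nu).$$

Telescoping gives $2\Xi=F+G+\mu(M_0)-\mu(M_k)$. By the triangle inequality and then Cauchy–Schwarz,
$$\big(\mathbb E\|\Xi\|^2\big)^{1/2}\le\sqrt{k(s-\nu)}+\sqrt\nu\le\sqrt{(k+1)s}.\qquad∎$$

**Lemma 3 (Entropy of a Message).** *If $s\le1/64$ and $p\le1/5$, then $H(m(U)\mid W)\ge\lfloor D/(8\rho)\rfloor$.*

*Proof.* Run the walk for $k=\lfloor D/(8\rho)\rfloor$ steps. We may assume $k\ge1$. We have
$$g(M_k)-g(M_0)=\sum_{t=1}^k(\mathbf e_{U_t}-\mathbf e_{V_t})+\Xi. \tag{1}$$
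Let $R$ be the set of coordinates at which the left side is at least $1/2$. It is determined by $(W,M_0,M_k)$. We show that $R$ is small but contains many of the $U_t$.

Write $\mathcal U=\{U_1,\dots,U_k\}$, $\mathcal V=\{V_1,\dots,V_k\}$ and $B=\{v:|\Xi_v|\ge1/2\}$. Equation (1) gives
$$\mathcal U\setminus(\mathcal V\cup B)\subseteq R\subseteq\mathcal U\cup B.$$
By Lemma 2, $\mathbb E|B|\le4(k+1)s\le k/8$. Hence
$$q:=\mathbb E|R|/D\le 2k/D\le1/64. \tag{2}$$

*Few items are cancelled.* Call step $t$ exposed if $V_t\in L(W,M_{t-1})$. This has probability $p$. Consider the event that step $t$ is not exposed and $V_t=U_{t'}$.

- If $t'\ge t$, it has probability at most $1/D$, by Observation 1(2).
- If $t'<t$, condition on $W$ and the walk up to $M_{t-1}$. This fixes $U_{t'}$, and $V_t$ takes each value outside $L(W,M_{t-1})$ with probability at most $\rho/D$.

Each exposed step contributes at most one element to $\mathcal U\cap\mathcal V$. Therefore
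$$\mathbb E|\mathcal U\cap\mathcal V|\le kp+k^2\rho/D\le k/5+k/8.$$
Also, $\mathbb E|\mathcal U|\ge k-k^2/(2D)\ge k-k/256$. It follows that
$$\sum_{t=1}^k\Pr[U_t\in R]\ge\mathbb E|\mathcal U\cap R|\ge k\Big(1-\frac1{256}-\frac15-\frac18-\frac18\Big)\ge\frac k2. \tag{3}$$

*The endpoints carry $2k$ bits.* A uniform item independent of $R$ belongs to $R$ with probability $q$. Data processing for relative entropy, applied to this membership test, gives
$$I(U_t;R)\ge\Pr[U_t\in R]\log(1/q)-1.$$
By (2) and (3), these quantities sum to at least $3k-k=2k$. The $U_t$ are independent of one another and of $W$, so
$$2k\le\sum_t I(U_t;R)\le I(U_1,\dots,U_k;\,M_0,M_k\mid W)\le 2H(m(U)\mid W).\qquad∎$$

### 4.4 The Bandwidth Bound

**Theorem 1 (Lower Bound).** *Let $\epsilon>0$, $0\le\delta\le1/16$ and $0<\gamma\le1$. Every statistically $(\epsilon,\delta)$-private protocol in the model of Section 2 that has error $\alpha$ under no failures has bandwidth*
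$$b\ \ge\ 2^{-15}e^{-\epsilon}\min\left\{d,\ \max\left\{\frac{(1-\gamma)n}{\alpha^2},\ \frac{\sqrt n}{\alpha}\right\}\right\}-2.$$

*Proof.* Assume $b$ is finite. For a value of $\beta$ chosen below, put
$$\rho=16e^\epsilon,\qquad D=\min\{d,\lfloor\beta n/(256\alpha^2)\rfloor\}.$$
Choose a uniform user $i$. Apply Section 4.3 with $W=(i,W_i)$, $m=m_i$, $g=g_i$ and $U=X_i$. This is legitimate because $X_i$ is independent of $(W,m)$.

Lemma 1 gives $s\le1/64$. Since the messages are prefix-free, $H(m(U)\mid W)\le b$. If $p\le1/5$, Lemma 3 yields $b\ge\lfloor D/(128e^\epsilon)\rfloor$, and therefore
$$b+2\ge2^{-15}e^{-\epsilon}\min\{d,\beta n/\alpha^2\}. \tag{4}$$
When $D=0$, inequality (4) is trivial. It remains to verify $p\le1/5$ for two choices of $\beta$.

*Using compromised users.* Suppose $\gamma<1$, and take $\beta=1-\gamma$. Then $C\setminus\{i\}$ has the law of the compromised set, given that $i$ is uncompromised. The adversary can sample $X'_j$ and compute $m_j(X'_j)$ for each compromised $j$. It can thus compute $L(W,m_i(X_i))$. Fact 1 gives $p\le1/16+\delta\le1/8$. Hence (4) holds with $\beta=1-\gamma$.

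*Using no compromised users.* Take $\beta=1/(100(b+2))$. Let $\Pi$ consist of $\mathsf{cap}$ and the messages $m_j(X_j)$. The adversary now lacks the extra messages $K=(m_j(X'_j))_{j\in C}$. We show that they are too short to expose a typical user.

For each $i$, let $Y_i=(\Pi,C,X_1,\dots,X_{i-1})$ and $I_i=I(X_i;K\mid Y_i)$. The chain rule gives
$$\sum_i I_i=I(X;K\mid\Pi,C)\le H(K\mid C)\le\beta nb.$$
The list for user $i$ is a function of $(Y_i,K)$. Sample $\widetilde K$ from the conditional law of $K$ given $Y_i$, using fresh coins. Fact 1 applies to the list computed from $(Y_i,\widetilde K)$, so this list contains $X_i$ with probability at most $1/8$.

By Pinsker's inequality, the laws of $(X_i,Y_i,K)$ and $(X_i,Y_i,\widetilde K)$ are within total variation distance $\sqrt{I_i/2}$. Averaging over $i$ and using concavity,
$$p\le\frac18+\sqrt{\beta b/2}\le\frac18+\sqrt{1/200}<\frac15.$$
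Thus (4) holds for this $\beta$ as well. Either $b+2\ge2^{-15}e^{-\epsilon}d$, or
$$(b+2)^2\ge\frac{2^{-15}e^{-\epsilon}n}{100\alpha^2}.$$
In both cases $b+2\ge2^{-15}e^{-\epsilon}\min\{d,\sqrt n/\alpha\}$. ∎

## 5 Sketch Protocol: Matching the Bound

### 5.1 Construction

Each user sends a noisy sketch of her item. The dealer tells the aggregator approximately how much noise the sketches contain in total. Fix a width $w\in[d]$, and let $r=\lceil d/w\rceil$.

**Setup phase.** The following is done independently for each round. For each user $i$, the dealer distributes the items as evenly as possible among $w$ buckets, using a uniform permutation. It also gives each item an independent uniform sign. Let $A_i$ be the $w\times d$ matrix whose column $u$ has the sign of $u$ in the row of its bucket, and zeros elsewhere.

User $i$ receives $A_i$ and a vector $Z_i$ of $w$ independent $\mathsf{Geom}(e^{\epsilon/4})$ variables. The aggregator receives all the matrices and
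$$\mathbf h=Z_0+\sum_{i=1}^nA_i^{\top}Z_i.$$
The vector $Z_0\in\mathbb Z^d$ is given to nobody. It provides $(\epsilon/2,\delta)$-privacy for a vector of $\ell_1$-sensitivity $2r$ and $\ell_2$-sensitivity $2\sqrt r$. We use whichever distribution from Section 3.3 has smaller variance.

**Periodic aggregation.** User $i$ sends $y_i=A_i\mathbf e_{x_i}+Z_i$. The aggregator outputs $\sum_{i\in S}A_i^\top y_i-\mathbf h$.

### 5.2 Theoretic Guarantees

**Theorem 2.** *Let $0<\epsilon\le1$ and $0<\delta<1$. The Sketch Protocol is statistically $(\epsilon,\delta)$-private, even if all other users are compromised. Its bandwidth is $O(w\log(2/\epsilon))$. Its error under $\kappa$ failures satisfies*
$$\alpha^2\le n\,\frac{r-1}{d-1}+O\left(\frac{\kappa+r\min\{r,\log(2/\delta)\}}{\epsilon^2}\right).$$
*The first term is at most $n/w$, and vanishes when $w=d$.*

*Proof.* Condition on all matrices and on the other users' keys. The view is then determined by the pair
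$$\big(A_i\mathbf e_{x_i}+Z_i,\ \ A_i^\top A_i\mathbf e_{x_i}-Z_0\big).$$
The first entry is $(\epsilon/2,0)$-private. The vector $A_i^\top A_i\mathbf e_u$ has at most $r$ nonzero entries, each $\pm1$, so the second entry is $(\epsilon/2,\delta)$-private. The two noises are independent, and composition proves privacy.

A prefix-free integer code using $O(\log(|z|+2))$ bits for $z$ gives the stated bandwidth.

The estimation error is
$$\sum_{i\in S}(A_i^\top A_i\mathbf e_{x_i}-\mathbf e_{x_i})-\sum_{i\notin S}A_i^\top Z_i-Z_0.$$
All summands are independent and have mean zero. Consider coordinate $v$. A functioning user contributes a random sign if $v\ne x_i$ and the two items share a bucket, and zero otherwise. Such a collision has probability at most $(r-1)/(d-1)\le1/w$. A failed user contributes variance $O(1/\epsilon^2)$. Adding the variance of $Z_0$ completes the proof. ∎

**Corollary 1 (Optimal Bandwidth).** *Fix $\epsilon\in(0,1]$ and $\gamma\in(0,1)$. There is a constant $c$ such that the following holds whenever $0<\delta\le1/16$, $d\le n/\log(2/\delta)$ and $c(\kappa+1)\le\alpha^2\le n$. The optimal bandwidth $b^*$ of statistically $(\epsilon,\delta)$-private protocols with error $\alpha$ under at most $\kappa$ failures satisfies*
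$$b^*+1=\Theta\big(\min\{d,\ n/\alpha^2\}\big).$$

*Proof.* Theorem 1 gives the lower bound. For the upper bound, take $w=\min\{d,\lceil c'n/\alpha^2\rceil\}$. If $w=d$, Theorem 2 gives squared error $O(\kappa+1)$. Otherwise, $r\log(2/\delta)\le2n/w$, and the squared error is $O(\kappa+n/w)$. Both are at most $\alpha^2$ for large enough constants $c,c'$. ∎

## 6 Punctured Protocol: Short Messages from One-Way Functions

### 6.1 Construction

A user throws many balls into $d$ bins, using a short pseudorandom seed. She reveals the positions of all balls except one, chosen from the bin of her item [17]. Fluctuations in the loads hide which bin lost a ball. The aggregator knows the total loads approximately, so it can count the missing balls.

We use a *puncturable pseudorandom function* $P_\theta:[N]\to[d]$. For every $\ell\in[N]$, a punctured key $\theta\{\ell\}$ of $O(\lambda\log N)$ bits permits evaluation at all points other than $\ell$. Given this key, $P_\theta(\ell)$ is computationally indistinguishable from uniform. Such functions follow from one-way functions [20, 21]. We pad $d$ to a power of two, and set
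$$\Lambda=\lceil200\,\epsilon^{-2}\ln(4n/\delta)\rceil,\qquad N=d\Lambda.$$
The *load vector* of $\theta$ is given by $Z_\theta(v)=|P_\theta^{-1}(v)|$.

**Setup phase.** User $i$ receives one independent master key. She derives each round's key $\theta_i$ by applying a pseudorandom function to the round number. For each of the $T$ rounds, the aggregator receives
$$\mathbf h=Z_0+\sum_{i=1}^nZ_{\theta_i},$$
where $Z_0$ consists of $d$ fresh $\mathsf{Geom}(e^{\epsilon/4})$ variables.

**Periodic aggregation: user algorithm.** If $Z_{\theta_i}(x_i)=0$, user $i$ sends $\bot$. Otherwise she chooses a uniform $\ell\in P_{\theta_i}^{-1}(x_i)$ and sends $(\ell,\theta_i\{\ell\})$.

**Periodic aggregation: aggregator algorithm.** From a punctured key, the aggregator computes the loads of the other $N-1$ balls, namely $Y_i=Z_{\theta_i}-\mathbf e_{x_i}$. If user $i$ fails or sends $\bot$, it sets $Y_i=(\Lambda,\dots,\Lambda)$. It outputs $\mathbf h-\sum_iY_i$.

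### 6.2 Theoretic Guarantees

**Theorem 3.** *Assume one-way functions secure against polynomial-size circuits. Let $0<\epsilon\le1$ and $0<\delta<1$, and let $n,d,T,\Lambda$ be polynomial in $\lambda$. The Punctured Protocol is computationally $(\epsilon,\delta)$-private, even if all other users are compromised. Its messages have $O(\lambda\log(d\Lambda))$ bits. Its error under $\kappa$ failures satisfies*
$$\alpha^2=O\left(\frac{1+\kappa\log(2n/\delta)}{\epsilon^2}\right).$$

*Proof.* The message length is immediate.

*Accuracy.* Apart from $Z_0$, the error is a polynomially bounded, efficiently computable function of the load vectors. Replacing the pseudorandom functions by random ones therefore changes its second moment negligibly.

In each coordinate, $Z_0$ has variance $O(1/\epsilon^2)$. Each failed user contributes an independent centered term of variance at most $\Lambda$. A functioning user contributes only if she sends $\bot$. This has probability at most $e^{-\Lambda}$, and her contribution then has conditional second moment $O(\Lambda^2)$. The sum of these last contributions has second moment $O(n^2\Lambda^2e^{-\Lambda})=O(1)$. This proves the error bound.

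*Privacy.* Fix a user, a round, two distinct items $u,u'$, and an efficient test. By security of her master key, we may treat her round keys as independent. Let $\theta$ be her key in this round. Let $\pi_v$ be the test's acceptance probability when her item is $v$.

Let $E$ be the event $Z_\theta(u')+1\le e^{\epsilon/2}Z_\theta(u)$. It implies $Z_\theta(u)>0$. It holds whenever both loads lie in $(1\pm\epsilon/8)\Lambda$, because $\Lambda\ge8/\epsilon$ and $e^{\epsilon/2}(1-\epsilon/8)\ge1+\epsilon/4$. The Chernoff bound and pseudorandomness give
$$\Pr[\overline E]\le4e^{-\epsilon^2\Lambda/192}+\mathrm{negl}\le\delta+\mathrm{negl}.$$

For a message $\tau=(\ell,\theta\{\ell\})$, let $c_\tau$ be the load vector of the other $N-1$ balls. Define $a_v(\tau)$ as the acceptance probability when the user sends $\tau$, her contribution to $\mathbf h$ is $c_\tau+\mathbf e_v$, and everything else is sampled as in the protocol. The noise $Z_0$ ensures that, for every $\tau$,
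$$a_u(\tau)\le e^{\epsilon/2}a_{u'}(\tau).$$

Let $\chi(\tau)$ indicate that $c_\tau(u')+1\le e^{\epsilon/2}(c_\tau(u)+1)$. When $P_\theta(\ell)=u$, this is exactly the event $E$, and a user holding $u$ chooses $\ell$ with probability $1/(c_\tau(u)+1)$. Hence
$$\pi_u\le\delta+\sum_{\ell=1}^N\mathbb E_\theta\left[\mathbf 1[P_\theta(\ell)=u]\,\frac{\chi(\tau)a_u(\tau)}{c_\tau(u)+1}\right]+\mathrm{negl}.$$

For fixed $\ell$, the fraction is the acceptance probability of an efficient algorithm given only $\theta\{\ell\}$. Punctured security lets us replace the indicator by $1/d$. There are polynomially many $\ell$, so
$$\begin{aligned}
\pi_u&\le\delta+\frac1d\sum_\ell\mathbb E_\theta\left[\frac{\chi(\tau)a_u(\tau)}{c_\tau(u)+1}\right]+\mathrm{negl}\\
&\le\delta+\frac{e^\epsilon}d\sum_\ell\mathbb E_\theta\left[\frac{a_{u'}(\tau)}{c_\tau(u')+1}\right]+\mathrm{negl}.
\end{aligned}$$
Use punctured security again to replace $1/d$ by $\mathbf 1[P_\theta(\ell)=u']$ inside the expectation. The resulting sum is the probability that, on item $u'$, the user does not send $\bot$ and the test accepts. Thus $\pi_u\le e^\epsilon\pi_{u'}+\delta+\mathrm{negl}$. ∎

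**Example.** Take $d=n$, $\epsilon=1$ and $\delta=n^{-2}$, and require constant error when nobody fails. Computational privacy is possible with $O(\lambda\log n)$ bits per user. Statistical privacy requires $\Omega(n)$ bits if each user is compromised with probability $1/100$, and $\Omega(\sqrt n)$ bits if nobody is compromised.

## 7 Discussions

**Two uses of cryptography.** The Binary Protocol uses cryptography to expand short keys into masks that cancel within each block. A dealer could instead supply truly random masks, giving statistical privacy with the same bandwidth and error. Theorem 1 applies to every protocol that can be idealized in this way, whatever its block structure, noise or decoder. The Punctured Protocol escapes the bound because its messages themselves contain seeds.

**Size of the setup.** The lower bound allows keys of any size. Our protocols, unlike the Binary Protocol, have a setup that grows with $T$. In the Punctured Protocol, the users' keys are short, but the aggregator stores $d$ integers per round. We leave open whether one-way functions give the same guarantees with a setup independent of $T$.

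**No compromise.** For $\gamma=1$, a gap remains between our lower bound of order $\min\{d,\sqrt n/\alpha\}$ and the upper bound of order $\min\{d,n/\alpha^2\}$. The lower bound already shows that, under statistical privacy and one-way communication, no dealer can reproduce the polylogarithmic error and bandwidth available with a shuffler [5].

## 8 Conclusion

Under statistical privacy, with constant $\epsilon$, small $\delta$ and a constant rate of compromise, counting $d\le n$ items with polylogarithmic error requires bandwidth nearly linear in $d$. In this regime, running the idealized Binary Protocol once per item is optimal up to polylogarithmic factors and the length of a ciphertext. With computational privacy and a number of rounds fixed at setup, the dependence on $d$ becomes logarithmic, and fault tolerance is retained.
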